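# An Asymptotically Exact Regret Frontier for Conservative Fine-Tuning with Kernel Rewards and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative fine-tuning steers a pre-trained generative model toward a reward learned from offline data, under an uncertainty penalty and a KL penalty of strength $\alpha$. Uehara et al. (2024) bound its regret by the comparator's uncertainty times a multiplier that grows with the dimension. We determine how far this guarantee can be improved, for expected regret with Gaussian noise and $[0,1]$-valued rewards in a known RKHS ball. Consider comparators with average posterior variance at most $v$ and KL divergence at most $\kappa$ from the pre-trained model. Over all such problems, the minimax regret is
$$(1+o(1))\,\frac{\omega v}{\alpha},\qquad\text{where }\omega\in(0,1)\text{ solves}\quad-\log(1-\omega)-\omega=\frac{\alpha^2\kappa}{v},$$
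as $\kappa$ and $v/\alpha^2$ tend to infinity subject to $\alpha\kappa+\omega v/\alpha\le1/2$. This curve interpolates between $\sqrt{2v\kappa}$ and $v/\alpha$ and lies strictly below both. The upper bound is attained by a new conservative penalty and has no dimension factor. The lower bound applies to every algorithm, already for sequence design with additive rewards.

## 1 Introduction

In offline design, we have a generative model of valid objects, such as DNA sequences, and a fixed set of noisy reward measurements. Fine-tuning the model against a fitted reward favors designs whose rewards were overestimated. The BRAID method of Uehara et al. (2024) counters this with two penalties. A KL term keeps the output near the pre-trained model, and an uncertainty term keeps it where the offline data are informative.

Their regret guarantee requires the uncertainty term to dominate the estimation error at all valid designs simultaneously. For Gaussian process models, this leads to the rate $\tilde O(\sqrt{\bar C_\pi\bar d^3/n})$, where $\bar C_\pi$ measures coverage of the comparator $\pi$ and $\bar d$ is the effective dimension. The KL term cancels in the proof, although it too limits overoptimization.

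In this work, we ask what the two penalties can achieve together. Each assigns a number to a comparator: its divergence $\kappa$ from the pre-trained model, and its average posterior variance $v$ given the data. We seek the best regret bound in terms of $v$, $\kappa$ and $\alpha$. Throughout, rewards lie in a known RKHS ball. Unless stated otherwise, noise is Gaussian and regret is in expectation.

Our main contribution is an explicit function $\Psi_\alpha(v,\kappa)$ that answers this question, with non-asymptotic upper and lower bounds (Theorems 2 and 3). For $v\le1\le\kappa$ and $\alpha\kappa+\Psi_\alpha\le1/2$, the bounds match up to a universal factor. That factor tends to one as $\kappa$ and $v/\alpha^2$ grow (Theorem 4). The optimal penalty and the hardest instance come from the same differential equation. We also show that a simple variance penalty has regret at most $v/\alpha$, with an optimal constant, and that BRAID's Gaussian process bonus can lose a factor of order the dimension under every tuning.

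## 2 Related Works

**Offline KL-regularized bandits.** The closest results are the following. Zhao et al. (2026) prove the fast rate $\tilde O(D^2_{\pi^\star}\log\mathcal N/(\alpha n))$ under single-policy coverage. For linear models, $D^2_{\pi^\star}/n$ plays the role of $v$, and the metric entropy $\log\mathcal N$ is of order the dimension. Ji et al. (2026) determine the tabular minimax rate at all regularization strengths, up to logarithmic factors, and Liu (2026) treats MDPs. These works allow contexts or dynamics, which we do not study. For kernel models, we remove the entropy factor and identify the leading constant along the transition between the slow and fast rates.

**Pessimism and its limits.** Without KL regularization, Xiao et al. (2021) study the optimality of confidence-adjusted rules. Zanette et al. (2021) and Li et al. (2022) improve on pointwise penalties in linear models by using the comparator's mean feature. Their bounds use information beyond $(v,\kappa)$ and can be smaller on particular problems. Xu (2026) shows that a large set of actions can inflate the GP-UCB multiplier online. Our Proposition 2 uses a related mechanism.

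**Variance penalties.** Penalizing variance is not new. Coste et al. (2023) do so with reward ensembles. Corrections proportional to variance divided by temperature arise in O'Donoghue (2021) and from the effective rewards of Hahami et al. (2026). Our contribution here is the frequentist guarantee and its optimality.

**Techniques.** Stein's lemma yields sharp oracle inequalities for exponential weights in regression (Leung and Barron, 2006). The quantity $\sqrt{2v\kappa}$ is familiar from bounds on selection bias (Russo and Zou, 2016). As $\alpha\to0$, our penalty becomes a variance-weighted relative of the root-logarithmic regularizer of Negrea et al. (2021). Our hard instance is guided by Tweedie's formula (Efron, 2011) and by level counting in the random energy model (Derrida, 1981).

## 3 Preliminaries

### 3.1 Offline Design with a Pre-Trained Model

Let $p=p_{\rm pre}$ be the pre-trained distribution on a design space $\mathcal X$, and fix $\alpha>0$. Following Uehara et al. (2024), we evaluate a distribution $\pi$ by its soft value
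$$J_\alpha(\pi)=\mathbb E_\pi[r]-\alpha\,\kappa(\pi),\qquad\kappa(\pi):=\mathrm{KL}(\pi\|p).$$
The maximizer is $\pi^\star\propto p\,e^{r/\alpha}$.

**Assumption 1.** The reward $r:\mathcal X\to[0,1]$ has RKHS norm $\|r\|_k\le B$, where $B$ and the kernel $k$ are known and $k(x,x)\le1$. We observe $y^{(i)}=r(x^{(i)})+\xi_i$ for $i\le n$, with $\xi\sim\mathcal N(0,I_n)$.

The inputs $x^{(i)}$ are fixed unless stated otherwise, and need not be related to $p$. An unsubscripted $\mathbb E$ averages over the data and any randomness in the algorithm. The letters $c,C$ denote positive universal constants.

### 3.2 Uncertainty

Let $G$ be the Gram matrix, $\mathbf k(x)=(k(x^{(i)},x))_i$ and $\lambda=B^{-2}$. Define
$$w(x)=(G+\lambda I)^{-1}\mathbf k(x),\qquad\hat r(x)=w(x)^\top y,\qquad s^2(x)=\frac{k(x,x)-w(x)^\top\mathbf k(x)}{\lambda}.$$
Thus $s^2\le B^2$ is the posterior variance under the Gaussian process prior with covariance $B^2k$. Put $V(\pi)=\mathbb E_\pi[s^2]$.

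We split $s^2=\sigma^2+t^2$, where $\sigma(x)=\|w(x)\|_2$. Expanding the square gives $\|\sum_iw_i(x)k(x^{(i)},\cdot)-k(x,\cdot)\|_k^2=\lambda t^2(x)$. Hence, by Cauchy–Schwarz,
$$\hat r=r+b+\varepsilon,\qquad|b|\le t,\qquad\varepsilon(x)=w(x)^\top\xi\sim\mathcal N(0,\sigma^2(x)),\tag{1}$$
where $b$ is deterministic.

Given a penalty $\hat g$, BRAID targets
$$\hat\pi\propto p\,\exp\big((\hat r-\hat g)/\alpha\big).\tag{2}$$
Its Gaussian process version takes $\hat g=\beta s$, with $\beta$ so large that $|\hat r-r|\le\hat g$ on the support of $p$ with high probability. The proof of Theorem 2 of Uehara et al. (2024) then bounds the regret by $2\beta\sqrt{V(\pi)}$.

### 3.3 The Frontier Function

For $v>0$ and $\kappa\ge0$, let $\Psi_\alpha(v,\kappa)$ be the unique $\rho\in[0,v/\alpha)$ such that
$$\int_0^\rho\frac{u}{v-\alpha u}\,du=\kappa,\tag{3}$$
and set $\Psi_\alpha(0,\kappa)=0$. Integrating gives $\Psi_\alpha=\omega v/\alpha$, where $-\log(1-\omega)-\omega=\alpha^2\kappa/v$.

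Thus $\Psi_\alpha\sim\sqrt{2v\kappa}$ as $\alpha^2\kappa/v\to0$, and $\Psi_\alpha\sim v/\alpha$ as $\alpha^2\kappa/v\to\infty$. Where these two expressions coincide, $\Psi_\alpha$ is about $0.70$ times their common value.

## 4 Conservative Penalties without Calibration

### 4.1 Penalizing the Variance

**Theorem 1.** Suppose Assumption 1, and let $\hat\pi$ be (2) with $\hat g=(\sigma^2+t^2/2)/\alpha$. Then, for every $\pi$,
$$J_\alpha(\pi)-\mathbb EJ_\alpha(\hat\pi)\le V(\pi)/\alpha.$$

Where $s\ll\alpha$, this penalty is much smaller than one posterior standard deviation. A valid confidence band is therefore unnecessary. If constants are not a concern, Gaussian noise and averaging are also unnecessary.

**Proposition 1.** Suppose Assumption 1, except that the $\xi_i$ need only be independent, centered and 1-sub-Gaussian. Let $q=\max\{2,\log(1/\delta)\}$, and use $\hat g=2qs^2/\alpha$ in (2). With probability at least $1-\delta$,
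$$J_\alpha(\pi^\star)-J_\alpha(\hat\pi)\le Cq\,V(\pi^\star)/\alpha.$$

### 4.2 Coupling the Two Penalties

Theorem 1 deteriorates as $\alpha\to0$, because it charges every design as though it had been heavily selected. We instead let the charge depend on the factor $u=d\pi/dp$ by which fine-tuning has raised the design's probability. Fix $\tau>0$, and define
$$\eta(x)=\frac{\tau}{\tau+\sigma^2(x)},\qquad h_\tau(x,u)=(u+\eta)\Big\{\sigma+\Psi_\alpha\big(\sigma^2,\,2+\log(1+u/\eta)\big)\Big\},$$
$$\hat\pi_\tau=\arg\max_\pi\ \mathbb E_\pi[\hat r-t]-\alpha\kappa(\pi)-\mathbb E_p\big[h_\tau(x,d\pi/dp)\big].\tag{4}$$

**Theorem 2.** Suppose Assumption 1. For every $\pi$ with $\kappa=\kappa(\pi)<\infty$ and $V=V(\pi)$,
$$J_\alpha(\pi)-\mathbb EJ_\alpha(\hat\pi_\tau)\le\Psi_\alpha\big(V+\tau,\ \kappa+6+\log(1+V/\tau)\big)+3\sqrt{V+\tau}.$$

**Remark 1 (Sampling).** Let $\hat u=d\hat\pi_\tau/dp$. By first-order optimality, $\hat\pi_\tau$ has the form (2) with $\hat g=t+\partial_uh_\tau(x,\hat u(x))$. This penalty is determined by $\hat r(x)$, $\sigma(x)$, $t(x)$ and one normalizing scalar. Uehara et al. (2024, Theorem 1) show that exact KL-regularized planning over unrestricted denoising policies produces (2). Only the penalty in BRAID needs to change. We make no claim about computational cost.

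For random inputs, let $\phi$ be the feature map, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E_{p_{\rm off}}[\phi\phi^\top]$. As in Uehara et al. (2024), let $\bar d=\min\{j:j\ge n\sum_{i\ge j}\mu_i\}$, and let $\bar C_\pi$ be the least number with $\mathbb E_\pi[\phi\phi^\top]\preceq\bar C_\pi\Sigma$.

**Corollary 1.** If the inputs are i.i.d. from $p_{\rm off}$ and independent of the noise, Theorems 1 and 2 hold with $V(\pi)$ replaced by $(1+B^2)^2\bar C_\pi\bar d/n$.

For $B=1$, the variance penalty thus has expected regret at most $4\bar C_\pi\bar d/(\alpha n)$.

## 5 Regret Lower Bound

We now show that the leading term of Theorem 2 cannot be lowered. Take sequences of length $m$ over $K\ge2$ letters:
$$\mathcal X=[K]^m,\qquad p\text{ uniform},\qquad k(x,x')=\tfrac1m\#\{j:x_j=x_j'\},\qquad B^2=mK.$$
The RKHS consists of the additive functions $f(x)=\sum_jf_j(x_j)$. Let $N$ be any number such that
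$$\textstyle\sum_{i\le n}f(x^{(i)})^2\le N\,\mathbb E_p[f^2]\quad\text{for all additive }f.\tag{5}$$

**Theorem 3.** In this problem, put $v=mK/N$, $\kappa=m\log K$, $\Psi=\Psi_\alpha(v,\kappa)$ and $P=\Psi/\sqrt{mv}$. Suppose $\alpha\kappa+\Psi\le1/2$. For every algorithm $\hat\pi$, there is a reward satisfying Assumption 1 such that
$$J_\alpha(\pi^\star)-\mathbb EJ_\alpha(\hat\pi)\ge\Psi\cdot\Big(1-\frac{11+2\sqrt{\log_+P}}{P}\Big).$$

Call the inputs *balanced* if (5) is an equality with $N=n$. Examples are repeated copies of $\mathcal X$ and orthogonal arrays of strength two. For balanced inputs,
$$s^2(x)=\sup_f\frac{f(x)^2}{\sum_if(x^{(i)})^2+\lambda\|f\|_k^2}\le\frac{1+m(K-1)}{n}\le v.$$
Hence every comparator, including $\pi^\star$, has $V(\pi)\le v$ and $\kappa(\pi)\le\kappa$.

The bound does not require an exponentially large model. Fix the ratio $\alpha^2\kappa/v$. Then $P$ is a constant multiple of $\sqrt{\log K}$, so one sufficiently large alphabet gives the factor $0.99$ at every length. The dimension is then $O(\kappa)$.

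To combine the bounds, define
$$\mathcal R_\alpha(v,\kappa)=\sup_{\text{problems}}\ \inf_{\hat\pi}\ \sup_r\ \sup_{\pi:\,V(\pi)\le v,\ \kappa(\pi)\le\kappa}\big\{J_\alpha(\pi)-\mathbb EJ_\alpha(\hat\pi)\big\}.$$
A problem specifies $\mathcal X,p,k,B$ and the inputs. The algorithm may know the problem and $(\alpha,v,\kappa)$, and $r$ ranges over rewards satisfying Assumption 1.

**Theorem 4 (Regret frontier).** Let $0<v\le1\le\kappa$, put $\Psi=\Psi_\alpha(v,\kappa)$, and suppose $\alpha\kappa+\Psi\le1/2$. Then
$$c\,\Psi\le\mathcal R_\alpha(v,\kappa)\le\min\{v/\alpha,\ \Psi+15\sqrt v\}\le C\,\Psi.$$
Along any sequence of such parameters with $\kappa\to\infty$ and $v/\alpha^2\to\infty$,
$$\mathcal R_\alpha(v,\kappa)/\Psi_\alpha(v,\kappa)\to1.$$

The ratio $\alpha^2\kappa/v$ is unrestricted in this limit, so the whole curve is attained. In particular, no algorithm satisfies Theorem 1 on all problems with a constant below one. The restriction on $\alpha\kappa$ reflects the bounded reward: a comparator with $\alpha\kappa(\pi)>1$ is worse than $p$ itself.

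### 5.1 Sketch of the Proof of Theorem 3

This subsection gives intuition only. The proof is in Appendix A.4.

Consider one position with unit noise, and draw the letters' rewards from a prior. Suppose an observation has density about $e^{-\ell(y)}$. Concentrating on the letters observed near $y$ costs $\alpha\ell$ in KL penalty. By Tweedie's formula, it earns $y-\psi$, where $\psi=d\ell/dy$ is the selection bias.

We choose the prior so that gain and cost cancel at every level, that is, $y=\alpha\ell+\psi$. Differentiating in $\ell$ gives
$$\psi\,(\alpha+\psi')=1,\tag{6}$$
so $\psi(\ell)=\Psi_\alpha(1,\ell)$. No degree of selection now yields a soft value much above zero. The largest observation is near $\alpha\kappa+\psi(\kappa)$. A single letter with true reward just below this level cannot be located, yet its soft value is about $\psi(\kappa)$.

In the upper bound, a penalty $h(u)=u\psi(\log u)$ offsets the selection bias whenever $\psi(\alpha+\psi'+\psi'')\ge1$. This is (6) up to a lower-order term, which is why the bounds meet.

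### 5.2 Limits of the Gaussian Process Bonus

A better analysis or tuning of the original penalty cannot recover Theorem 1.

**Proposition 2.** For every sufficiently large $d$, there are $p$, $p_{\rm off}$ and a kernel of rank $2d+1$ with the following property. Take $B=1$, i.i.d. inputs, $n$ sufficiently large and $\alpha=d/(80\sqrt n)$. There are a reward satisfying Assumption 1 and a comparator $\pi$ with $\bar C_\pi=4$ such that:

- With probability at least $0.9$, the penalty $\hat g=\beta s$ has regret at least $d/(40\sqrt n)$ against $\pi$, simultaneously for all $\beta\ge0$.
- The penalty of Theorem 1 has expected regret at most $320/\sqrt n$ against $\pi$.

## 6 Summary

For kernel rewards and Gaussian noise, $\Psi_\alpha$ is the best expected regret guarantee in terms of a comparator's posterior variance and divergence, in the range of Theorem 4. A change of penalty within BRAID attains it. We have not determined the exact constant when $\kappa$ or $v/\alpha^2$ stays bounded, or for non-Gaussian noise.

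## References

- Coste, Anwar, Kirk and Krueger (2023). Reward model ensembles help mitigate overoptimization. arXiv:2310.02743.
- Derrida (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*.
- Efron (2011). Tweedie's formula and selection bias. *JASA*.
- Hahami, Zimmermann, Zhou and Benarroch Jedlicki (2026). A unifying lens on reward uncertainty in RLHF. arXiv:2606.09073.
- Ji, Di, Zhao, Zhao and Gu (2026). On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141.
- Leung and Barron (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*.
- Li, Ma and Srebro (2022). Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. *NeurIPS*.
- Liu (2026). Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.
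- Mourtada and Rosasco (2022). An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*.
- Negrea, Bilodeau, Campolongo, Orabona and Roy (2021). Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. arXiv:2110.14804.
- O'Donoghue (2021). Variational Bayesian reinforcement learning with regret bounds. *NeurIPS*.
- Russo and Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Uehara, Zhao, Hajiramezanali, Scalia, Eraslan, Lal, Levine and Biancalani (2024). Bridging model-based optimization and generative modeling via conservative fine-tuning of diffusion models. arXiv:2405.19673.
- Xiao et al. (2021). On the optimality of batch policy optimization algorithms. *ICML*.
- Xu (2026). Bellman-sufficient information complexity. arXiv:2606.11171.
- Zanette, Wainwright and Brunskill (2021). Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*.
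- Zhao, Ji, Zhao, Zhang and Gu (2026). Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. *ICLR*. arXiv:2502.06051.

## Appendix A: All Proofs

### A.1 Preparation

**Lemma 1.** The function $\Psi_\alpha$ is nondecreasing in each argument, jointly concave and positively homogeneous of degree one. It satisfies $\Psi_\alpha(\sigma^2,\kappa)=\sigma\Psi_{\alpha/\sigma}(1,\kappa)$ for $\sigma>0$. For $v,\kappa>0$, the function $\rho(\kappa)=\Psi_\alpha(v,\kappa)$ obeys
$$\rho'=\frac v\rho-\alpha>0,\qquad\frac{\rho'}\rho\le\min\Big\{\frac v{\rho^2},\frac1{2\kappa}\Big\},$$
$$\min\Big\{\sqrt{v\kappa},\frac v{2\alpha}\Big\}\le\rho\le\min\Big\{\sqrt{2v\kappa},\frac v\alpha\Big\}.$$

*Proof.* Monotonicity, both scaling relations and the formula for $\rho'$ follow directly from (3). Since $\rho'$ decreases, $\rho$ is concave. Hence the perspective $v\Psi_\alpha(1,\kappa/v)=\Psi_\alpha(v,\kappa)$ is jointly concave.

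Bounding the denominator in (3) gives
$$\frac{\rho^2}{2v}\le\kappa\le\frac{\rho^2}{2(v-\alpha\rho)}=\frac{\rho}{2\rho'}.$$
This yields the upper bounds. It also gives $\rho^2+2\alpha\kappa\rho\ge2v\kappa$. One of the two summands is therefore at least $v\kappa$, which is the lower bound. ∎

Below, primes on functions of $(x,u)$ denote derivatives in $u$.

**Lemma 2.** Let $a:\mathcal X\to\mathbb R$ be bounded and deterministic. Let $h(x,u)\ge0$ be measurable and twice continuously differentiable in $u\ge0$, with $h(\cdot,0)$ and $h'$ bounded. Put $\Omega=\alpha u\log u+h$, and suppose that for all $x$ and $u>0$,
$$\Omega''\ge\frac{\alpha}{2(u+1)},\qquad h\,\Omega''\ge\sigma^2.\tag{7}$$
Then $\mathbb E_p[u(a+\varepsilon)-\Omega(x,u)]$ has a unique maximizer $\hat u$ among probability densities with respect to $p$, and
$$\mathbb E\,\mathbb E_p[\hat u\varepsilon-h(x,\hat u)]\le0.$$

*Proof.* The map $\Omega'(x,\cdot)$ is strictly increasing and differs from $\alpha\log u$ by a uniformly bounded amount. Let $F_x:\mathbb R\to(0,\infty)$ be its inverse. There is a unique $\mu=\mu(\xi)$ for which $\hat u(x)=F_x(a(x)+\varepsilon(x)-\mu)$ has $\mathbb E_p\hat u=1$. This density maximizes the strictly concave Lagrangian pointwise, so it is the unique maximizer.

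Put $D=1/\Omega''(x,\hat u)$, so that $0<D\le2(\hat u+1)/\alpha$. Both $F_x$ and $F_x'$ are locally bounded, uniformly in $x$. Dominated convergence and the implicit function theorem therefore give
$$\nabla_\xi\hat u(x)=D(x)\,(w(x)-\bar w),\qquad\bar w=\mathbb E_p[Dw]/\mathbb E_p[D].$$
The vector field $T(\xi)=\mathbb E_p[\hat uw]$ is bounded and has bounded derivatives, because $\|w\|\le B$ and $\mathbb E_pD\le4/\alpha$. Gaussian integration by parts gives
$$\mathbb E\,\mathbb E_p[\hat u\varepsilon]=\mathbb E[\xi^\top T]=\mathbb E[\operatorname{div}T]=\mathbb E\big[\mathbb E_p[D\sigma^2]-\mathbb E_p[D]\,\|\bar w\|^2\big].$$
Finally, $D\sigma^2\le h(x,\hat u)$ by (7). ∎

### A.2 Proof of Theorem 1

We may assume $\kappa(\pi)<\infty$. Put $z=t/\alpha$ and $\zeta=z^2/2-b/\alpha$. By (1),
$$\hat r-\hat g=r+\varepsilon-\sigma^2/\alpha-\alpha\zeta,\qquad-\tfrac12\le z^2/2-z\le\zeta\le z^2/2+z.$$
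In the soft value computed with reward $\hat r-\hat g$, the distribution $\hat\pi$ exceeds $\pi$ by exactly $\alpha\mathrm{KL}(\pi\|\hat\pi)$. Rearranging,
$$J_\alpha(\pi)-J_\alpha(\hat\pi)=\mathbb E_{\hat\pi}\Big[\varepsilon-\frac{\sigma^2}\alpha\Big]-\mathbb E_\pi\varepsilon+\frac{\mathbb E_\pi\sigma^2}\alpha+\alpha\big\{\mathbb E_\pi\zeta-\mathbb E_{\hat\pi}\zeta-\mathrm{KL}(\pi\|\hat\pi)\big\}.$$
The first term has nonpositive mean, by Lemma 2 with $a=r-\alpha\zeta$ and $h=\sigma^2u/\alpha$. The second has mean zero.

For the braces, we use the Donsker–Varadhan inequality, as Liu (2026) does for a nonnegative slack:
$$\mathbb E_\pi\log(1+\zeta)\le\mathrm{KL}(\pi\|\hat\pi)+\log\mathbb E_{\hat\pi}[1+\zeta]\le\mathrm{KL}(\pi\|\hat\pi)+\mathbb E_{\hat\pi}\zeta.$$
So the braces are at most $\mathbb E_\pi[\zeta-\log(1+\zeta)]$.

We claim $\zeta-\log(1+\zeta)\le z^2$. By convexity, it suffices to check $\zeta=z^2/2\pm z$. These two cases follow from $\log(1+z+z^2/2)\ge z-z^2/2$ and $1-z+z^2/2\ge e^{-z}$. The expected regret is thus at most $\mathbb E_\pi[\sigma^2+t^2]/\alpha=V(\pi)/\alpha$. ∎

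### A.3 Proof of Theorem 2

**The penalty satisfies (7).** Where $\sigma=0$, we have $h_\tau=0$ and (7) is immediate. Elsewhere, let $\rho=\Psi_\alpha(\sigma^2,\cdot)$, evaluated at $\ell=2+\log(1+u/\eta)$, and put $z=\rho'/\rho$. Lemma 1 gives $0<z\le1/4$, $\sigma/\rho\ge\sqrt z$ and $\rho''=-\sigma^2z/\rho$.

Hence $h_\tau(\cdot,0)$ and $h_\tau'=\sigma+\rho+\rho'$ are bounded by $B+2B^2/\alpha$, and
$$\Omega''=\frac\alpha u+\frac{\rho'+\rho''}{u+\eta}\ge\frac{\alpha+\rho'+\rho''}{u+\eta}=\frac{\sigma^2(1-z)}{\rho\,(u+\eta)}.$$
Since $\sigma^2/\rho\ge\alpha$ and $\eta\le1$, the first part of (7) holds. For the second,
$$h_\tau\Omega''\ge\sigma^2(1+\sigma/\rho)(1-z)\ge\sigma^2(1+\sqrt z)(1-z)\ge\sigma^2,$$
where the last step uses $1-z\ge\sqrt z$.

**An oracle inequality.** Take $a=r+b-t$, so that $r-2t\le a\le r$. Let $u=d\pi/dp$. Compare $\hat\pi_\tau$ with $\pi$ in (4), take expectations and apply Lemma 2. This gives
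$$J_\alpha(\pi)-\mathbb EJ_\alpha(\hat\pi_\tau)\le2\mathbb E_\pi t+\mathbb E_ph_\tau(x,u).$$

**The comparator's penalty.** By homogeneity and Jensen's inequality,
$$\mathbb E_ph_\tau(x,u)\le\mathbb E_p[(u+\eta)\sigma]+\Psi_\alpha\big(\mathbb E_p[(u+\eta)\sigma^2],\ \mathbb E_p[(u+\eta)\ell]\big).$$
The first argument is at most $V+\tau$, since $\eta\sigma^2\le\tau$. For the second, $\log(1+x)\le x$ gives
$$(u+\eta)\log(1+u/\eta)\le u\log u+u\log(1/\eta)+\eta+u.$$
We have $\mathbb E_p[u+\eta]\le2$ and $\mathbb E_\pi\log(1/\eta)\le\log(1+V/\tau)$. So the second argument is at most $\kappa+6+\log(1+V/\tau)$.

Finally, $\sigma+2t\le\sqrt5\,s$ and $\eta\sigma\le\sqrt\tau/2$. The remaining terms total at most $\sqrt{5V}+\sqrt\tau/2\le3\sqrt{V+\tau}$. ∎

### A.4 Proof of Theorem 3

We first treat one position with unit noise.

**Lemma 3.** Let $p$ be uniform on $[K]$, and let $P=\Psi_\alpha(1,\log K)$. There is a prior on reward vectors $\theta\in\mathbb R^K$, with $\max\theta-\min\theta\le\alpha\log K+P$, such that every randomized rule $\hat\pi$ based on $Y\sim\mathcal N(\theta,I_K)$ has Bayes regret at least $P-11-2\sqrt{\log_+P}$ against $\pi^\star$.

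*Proof.* Regret against $\pi^\star$ is nonnegative, so we may assume $P\ge10$. Then $\alpha<1/P\le1/10$. Let $\psi=\Psi_\alpha(1,\cdot)$, and define
$$\rho=P-1,\qquad\kappa_0=\psi^{-1}(\rho),\qquad y_0=\alpha\kappa_0+\rho.$$
From (3) and $1-\alpha u\ge(P-u)/P$, we get
$$1\le\kappa_0\le\min\{\log K,\ P^2\log P\},\qquad y_0+3\le P\log P+P+2\le P^2\le\alpha^{-2}.\tag{8}$$

**Step 1: the background distribution.** Let $I(\ell)=\ell-\psi(\ell)^2/2$. Lemma 1 gives $I'=\alpha\psi$, so $I$ is convex and increasing, with $0\le I(\ell)\le\ell$. A *background reward* is $\alpha\ell$, where $\ell$ has density $e^{-I(\ell)}/Z$ on $[0,\kappa_0]$. Here $1/2\le Z\le\kappa_0$. Its noisy observation has density
$$\gamma(y)=\frac1{Z\sqrt{2\pi}}\int_0^{\kappa_0}e^{-H_y(\ell)}d\ell,\qquad H_y(\ell)=I(\ell)+\tfrac12(y-\alpha\ell)^2.$$
Let $\bar\theta(y)\ge0$ be the posterior mean of the reward, and put $M=\int\gamma(y)e^{\bar\theta(y)/\alpha}dy\ge1$. We claim that
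$$\alpha\log(4M)\le2.\tag{9}$$

The function $H_y$ is $\alpha^2$-strongly convex, with derivative $\alpha(\psi(\ell)+\alpha\ell-y)$. Let $\ell_y$ be its minimizer on $[0,\kappa_0]$. There are three cases:

- If $0\le y\le y_0$, then $y=\alpha\ell_y+\psi(\ell_y)$, so $H_y(\ell_y)=\ell_y$.
- If $y<0$, then $\ell_y=0$ and $H_y(\ell_y)=y^2/2$.
- If $y>y_0$, then $\ell_y=\kappa_0$ and $H_y(\ell_y)\ge\kappa_0+(y-y_0)^2/2$.

Strong convexity therefore gives
$$\gamma(y)\le\frac2\alpha\exp\Big(-\ell_y-\tfrac12\operatorname{dist}(y,[0,y_0])^2\Big).$$
On the positive half-line, the posterior density of $U=\alpha(\ell-\ell_y)$ is $e^{-U^2/2}$ times a nonincreasing function. So $U_+$ is stochastically dominated by a half-normal variable, and $\bar\theta(y)\le\alpha\ell_y+1$. With (8), we obtain
$$M\le\frac2\alpha e^{1/\alpha}(y_0+\sqrt{2\pi})\le2\alpha^{-3}e^{1/\alpha}.$$
Since $\alpha\log(8/\alpha^3)<1$ for $\alpha\le1/10$, (9) follows.

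**Step 2: the prior.** Put
$$L=\lceil e^{\kappa_0}\rceil\le K,\qquad z=2\sqrt{\log P},\qquad R=y_0-2-z\in[0,P^2].$$
Choose $i^\star$ uniformly from $[L]$ and give it reward $R$. Give the other letters of $[L]$ independent background rewards. Give every letter outside $[L]$ the reward $-\alpha\log(K/L)$. The range of $\theta$ is at most $y_0+\alpha\log(K/L)\le\alpha\log K+P$. The point mass at $i^\star$ shows that
$$J_\alpha(\pi^\star)\ge R-\alpha\log K.\tag{10}$$

**Step 3: the background offers little gain.** Condition on $i^\star$, $Y$ and the rule's randomness. Each background reward then has mean $\bar\theta(Y_i)$. Separate the term $R\hat\pi(i^\star)$ from the soft value. Bound the rest by its maximum over distributions, which is a log-partition function with reward zero at $i^\star$. The letters outside $[L]$ contribute at most $L$ to its sum. Jensen's inequality and (9) give
$$\begin{aligned}\mathbb EJ_\alpha(\hat\pi)&\le R\,\mathbb E\hat\pi(i^\star)+\alpha\log\frac{1+(L-1)M+L}{K}\\&\le R\,\mathbb E\hat\pi(i^\star)+\alpha\kappa_0-\alpha\log K+2,\end{aligned}\tag{11}$$
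where we used $1+(L-1)M+L\le2LM\le4e^{\kappa_0}M$.

**Step 4: the good letter is hidden.** Let $W=[R-z,R+z]$. For $y\in W$ and $\ell\in[\kappa_0-1,\kappa_0]$,
$$0\le\rho-2-2z\le y-\alpha\ell\le\rho-1.$$
Also $I(\ell)\le\kappa_0-\rho^2/2$, so $H_y(\ell)\le\kappa_0-\rho+1/2$. Writing $\varphi$ for the standard normal density, we obtain
$$\varphi(y-R)/\gamma(y)\le\kappa_0\,e^{\kappa_0-\rho+1/2}\qquad(y\in W).$$
Let $\mathbb E_0$ denote expectation when all letters in $[L]$ have background rewards. Changing measure one coordinate at a time and using $\sum_i\hat\pi(i)=1$,
$$\mathbb E\big[\hat\pi(i^\star)\mathbf 1\{Y_{i^\star}\in W\}\big]=\frac1L\sum_{i\le L}\mathbb E_0\Big[\hat\pi(i)\frac{\varphi(Y_i-R)}{\gamma(Y_i)}\mathbf 1\{Y_i\in W\}\Big]\le\kappa_0e^{1/2-\rho}.$$
Moreover, $\Pr(Y_{i^\star}\notin W)\le e^{-z^2/2}=P^{-2}$. By (8) and $P\ge10$,
$$R\,\mathbb E\hat\pi(i^\star)\le1+P^4(\log P)\,e^{3/2-P}\le6.$$
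Subtracting (11) from (10), the Bayes regret is at least $R-\alpha\kappa_0-8=P-11-z$. ∎

**From letters to sequences.** Let $\sigma_0^2=v/m=K/N$. By Lemma 1, $\Psi_{\alpha/\sigma_0}(1,\log K)=P$. Draw $\theta_1,\dots,\theta_m$ independently from the prior of Lemma 3 at parameter $\alpha/\sigma_0$, and multiply them by $\sigma_0$. Define
$$f_\theta(x)=\sum_j\big(\theta_j(x_j)-\operatorname{avg}\theta_j\big),\qquad r=\tfrac12+f_\theta.$$
Then $|f_\theta|\le\alpha\kappa+\Psi\le1/2$. Also $\|r\|_k^2\le mK(\frac1{4m}+\mathbb E_pf_\theta^2)\le B^2$. So Assumption 1 holds.

Suppose the learner receives independent vectors $Y_j\sim\mathcal N(\theta_j,\sigma_0^2I_K)$. It can simulate the offline labels as follows. In the space of mean-zero additive functions with the $L^2(p)$ inner product, $f_Y$ is Gaussian with mean $f_\theta$ and covariance $I/N$. Let $A$ evaluate such functions at the inputs. By (5), $AA^*\preceq NI$. Adding independent $\mathcal N(0,I-AA^*/N)$ noise to $\frac12\mathbf 1+Af_Y$ produces labels with the correct law. It thus suffices to consider rules based on $(Y_j)_j$.

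Regret is unchanged by adding a constant to the reward. Since $p$ is a product, $\kappa(\hat\pi)$ is at least the sum of the divergences of the marginals of $\hat\pi$, and $\pi^\star$ is a product. Hence the regret is at least the sum of the $m$ marginal regrets. For position $j$, the other observations are independent randomization. Lemma 3 bounds the Bayes regret below by
$$m\sigma_0\big(P-11-2\sqrt{\log_+P}\big).$$
Since $m\sigma_0P=\Psi$, the theorem follows. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Theorem 1 gives $v/\alpha$. Next apply Theorem 2 with $\tau=v/\kappa$. By Lemma 1, the regret is at most
$$\Big(1+\frac{6+\log(1+\kappa)}\kappa\Big)\Psi+3\sqrt{2v}\le\Psi+10\sqrt{2v}\le\Psi+15\sqrt v.$$
The minimum of the two bounds is at most $16\Psi$, because $\Psi\ge\min\{\sqrt v,v/(2\alpha)\}$.

**Lower bound.** Take $m=1$ and $K=\lfloor e^\kappa\rfloor$, and measure each letter $\lceil1/v\rceil$ times. These inputs are balanced, with parameters $v'=1/\lceil1/v\rceil\in[v/2,v]$ and $\kappa'=\log K\in[\kappa/2,\kappa]$. By Lemma 1,
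$$\min\{v'/v,\ \kappa'/\kappa\}\,\Psi\le\Psi_\alpha(v',\kappa')\le\Psi.$$
So Theorem 3 applies. In the stated limit, Lemma 1 gives $\Psi/\sqrt v\to\infty$. Since $\Psi\le1/2$, we have $v\to0$. Both $v'/v$ and $\kappa'/\kappa$ tend to one, and Theorem 3 yields $\mathcal R_\alpha\ge(1-o(1))\Psi$. The same construction gives $\mathcal R_\alpha\ge\Psi/4$ whenever $\Psi\ge100\sqrt v$.

Otherwise, $\Psi\le\min\{100\sqrt v,v/\alpha\}$, and the usual two-point argument suffices. Take $K=2$ with the same number of repetitions, and rewards $(\frac12,\frac12)\pm\Delta(1,-1)$, where $\Delta=\sqrt{v'}/2$. The two regrets of any distribution sum to at least $2\alpha\log\cosh(\Delta/\alpha)$. The data laws have KL divergence one, so by Pinsker's inequality they overlap in mass at least $1/4$. Thus
$$\mathcal R_\alpha\ge\tfrac14\alpha\log\cosh(\Delta/\alpha).$$
This is at least a constant times $\min\{\sqrt v,v/\alpha\}$, hence at least $c\Psi$. ∎

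### A.6 Proof of Corollary 1

Both bounds are concave and nondecreasing in $V$, so it suffices to bound $\mathbb EV(\pi)$. We use a standard leave-one-out argument (see Mourtada and Rosasco, 2022).

Let $S_n=\sum_{i\le n}\phi(x^{(i)})\phi(x^{(i)})^\top$, so that $s_n^2(x)=\phi(x)^\top(S_n+\lambda)^{-1}\phi(x)$. Draw a fresh input $x=x^{(n+1)}$. Then $\mathbb EV(\pi)\le\bar C_\pi\mathbb Es_n^2(x)$. The Sherman–Morrison formula gives $s_n^2(x)\le(1+B^2)s_{n+1}^2(x)$. By exchangeability and concavity of $S\mapsto\operatorname{tr}[S(S+\lambda)^{-1}]$,
$$\mathbb Es_{n+1}^2(x)=\frac{\mathbb E\operatorname{tr}[S_{n+1}(S_{n+1}+\lambda)^{-1}]}{n+1}\le\sum_j\frac{\mu_j}{(n+1)\mu_j+\lambda}\le\frac{\bar d}n+B^2\sum_{j\ge\bar d}\mu_j.$$
The right side is at most $(1+B^2)\bar d/n$. ∎

### A.7 Proof of Proposition 1

Let $H=2(\hat r-r-\hat g)/\alpha$, so that $\hat\pi\propto\pi^\star e^{H/2}$. By Jensen's inequality and $\log x\le x-1$,
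$$\frac{J_\alpha(\pi^\star)-J_\alpha(\hat\pi)}\alpha=\mathrm{KL}(\hat\pi\|\pi^\star)\le\log\mathbb E_{\pi^\star}e^H-2\log\mathbb E_{\pi^\star}e^{H/2}\le\mathbb E_{\pi^\star}[e^H-1-H].$$
Fix $x$ and put $z=s(x)/\alpha$. Taking norms over the noise, sub-Gaussianity gives
$$\|e^H\|_j\le e^{2z+2jz^2-4qz^2}\quad(j\ge1),\qquad\|H\|_{4q}\le C(\sqrt q\,z+qz^2).$$
If $qz^2\le1$, use $e^H-1-H\le H^2(1+e^H)/2$ and Hölder's inequality with $j=2q$. If $qz^2>1$, use $e^H-1-H\le e^H+|H|$ with $j=q$. In both cases, $\|e^H-1-H\|_q\le Cqz^2$.

By Minkowski's inequality, the regret has $L^q$ norm at most $CqV(\pi^\star)/\alpha$. By Markov's inequality, it exceeds $e$ times that bound with probability at most $e^{-q}\le\delta$. ∎

### A.8 Proof of Proposition 2

**Construction.** Give the designs $o,a_1,\dots,a_d,b_1,\dots,b_d$ orthonormal features. For each $\nu\in\{\pm1\}^d$, add a design $z_\nu$ with feature $d^{-1/2}\sum_j\nu_j\phi(b_j)$. Use the linear kernel.

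Let $p$ spread mass $1/3$ uniformly over each of $\{o\}$, $\{a_j\}$ and $\{z_\nu\}$. Let $p_{\rm off}(a_j)=1/(4d)$ and $p_{\rm off}(b_j)=1/(4d^3)$, with the remaining mass on $o$.

Set $r=4\alpha$ on the $a_j$ and $r=0$ elsewhere. Assumption 1 holds for large $n$. Let $\pi$ be uniform on $\{a_j\}$, so that $\bar C_\pi=4$ and $J_\alpha(\pi)=(4-\log3)\alpha$.

**The variance penalty.** If $a_j$ is observed $N_j$ times, then $s^2(a_j)=1/(N_j+1)$. This has mean at most $s_0^2:=4d/n$. Theorem 1 gives expected regret at most $s_0^2/\alpha=320/\sqrt n$.

**The bonus.** Note that $\alpha=s_0\sqrt d/160$. As $n\to\infty$, the ratios $s(a_j)/s_0$, $s(b_j)/(ds_0)$ and $s(z_\nu)/(ds_0)$ tend to one in probability. The ratio $s(o)/s_0$ tends to a limit at most $(2d)^{-1/2}$. The errors $(\hat r-r)/s$ at the orthonormal designs converge to independent standard normals. So for large $d$, and then large $n$, the following hold together with probability at least $0.9$, for all $j$ and $\nu$:
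$$s(a_j)-s(o)\ge\frac{s_0}2,\qquad s(z_\nu)\le2ds_0,$$
$$|\hat r-r|\le\alpha\text{ at }o\text{ and }a_j,\qquad\sum_i|\hat r(b_i)|\ge\frac{d^2s_0}2.$$

Work on this event. If $\beta\ge\sqrt d/8$, then $\beta s_0/2\ge10\alpha$. Comparing with $o$, the total mass of $\hat\pi$ on the $a_j$ is at most $e^{6-10}=e^{-4}$.

If $\beta<\sqrt d/8$, take $\nu_j=\operatorname{sign}\hat r(b_j)$. Then
$$\hat r(z_\nu)-\beta s(z_\nu)\ge d^{3/2}s_0/4=40d\alpha.$$
Comparing with $z_\nu$, the same mass is at most $2^de^{5-40d}\le e^{-4}$.

In both cases, $J_\alpha(\hat\pi)\le4\alpha e^{-4}$. The regret is therefore at least $2\alpha=d/(40\sqrt n)$. ∎
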